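# SELECTION OF REGRESSION VARIABLES UNDER A MISSPECIFIED ERROR LAW: A COUNTEREXAMPLE TO HÄRDLE'S THEOREM AND A SHORT PROOF OF A CORRECTED VERSION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Härdle's theorem asserts that, under three conditions, a penalized squared length of the fitted vector selects an asymptotically optimal model, even if the likelihood is misspecified. The theorem is false as stated. It fails for Gaussian errors, bounded means and two nested models, and no selector is optimal under those conditions alone. We give a short proof of two corrected statements. Both assume a moment condition on the score and, if the likelihood is not log-concave, concern a local root of the likelihood equation. First, Härdle's criterion is optimal for least squares, and also under a symmetry condition when the means are bounded and the biases are uniformly small. Second, a criterion of Mallows' type is optimal under his original design conditions if the errors have sufficiently many moments.

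*Keywords and Phrases:* model selection, M-estimation, asymptotic optimality, Mallows' $C_p$

*AMS Subject Classification:* Primary 62J05, Secondary 62F35

## 1. Introduction and Results

Let $Y=\mu+e\in\mathbb R^n$, where the errors $e_i$ are independent, with mean zero and a common density. The mean is $\mu=X\beta$, with $\beta$ and the rows of $X$ in $\ell_2$. The design may depend on $n$. A model $p$ from a finite family $P_n$ consists of $k(p)\ge1$ linearly independent columns of $X$, spanning a space $S(p)$. Given a working density $\exp(-\rho)$, possibly the wrong one, the fit $\hat\mu(p)$ minimizes $\sum_i\rho(Y_i-v_i)$ over $v\in S(p)$. Its loss is $L_n(p)=\|\mu-\hat\mu(p)\|^2$. A selector $\hat p$ is *asymptotically optimal* if

$$L_n(\hat p)\big/\min_{p\in P_n}L_n(p)\to1\quad\text{in probability.}\tag{1}$$

Put $\psi=\rho'$, $q=E\psi'(e_1)$ and $\gamma=E\psi^2(e_1)/q^2$. The main theorem of Härdle (1987) states that, under Conditions 1–3 below, (1) holds for the minimizer of

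$$W_n(p)=-\|\hat\mu(p)\|^2+2\gamma k(p).$$

**That statement is false, so it cannot be proved at full strength.** We give an elementary counterexample, identify the term responsible, and prove corrected versions. All references are to the report version of Härdle's paper; I have not compared the journal text.

For least squares, results of the form (1) go back to Shibata (1981) and Li (1987). We keep their scheme of summing moment bounds over the models. Criteria built on the robust objective itself were proposed by Ronchetti (1985) and by Burman and Nolan (1995). The comparison of an M-estimate with a least squares fit to pseudodata is Huber's (1981, Section 7.4), and is also the basis of Härdle's argument. Deterministic linearization bounds that apply to many submodels at once are developed by Kuchibhotla (2018). I know of no later proof or correction of Härdle's theorem.

The main simplification here is that a single Frobenius norm controls the random linear term in the likelihood equation, for all parameter values and all directions at once. Its square is a quadratic form in independent variables, so one moment bound serves the whole proof. No fixed point theorem is needed.

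Let $M(p)$ be the orthogonal projection on $S(p)$, let $h(p)$ be its largest diagonal entry, and define

$$\xi_i=\psi(e_i)/q,\qquad \tilde\mu(p)=M(p)(\mu+\xi),\qquad b(p)=\mu-M(p)\mu,$$

$$R_n(p)=E\|\tilde\mu(p)-\mu\|^2=\gamma k(p)+\|b(p)\|^2 .$$

Härdle's hypotheses are the following, with $N$ a positive integer and $0<\gamma<\infty$ understood.

**Condition 1.** $\psi$ has a bounded second derivative, $E\psi(e_1)=0$, $q>0$ and $E|\psi'(e_1)|^{2N}<\infty$.

**Condition 2.** $\sum_{p\in P_n}R_n(p)^{-N}\to0$.

**Condition 3.** $\max_{p\in P_n}h(p)R_n(p)\to0$.

We add a moment assumption on the score.

**Condition 4.** $N\ge2$ and $E|\psi(e_1)|^{2N}<\infty$.

**Remark 1.** Härdle states no higher moment of $\psi(e_1)$. He relies, however, on Whittle's (1960) inequality, which for quadratic forms in $\xi$ requires $4N$ moments. Condition 2 with $N=1$ implies Condition 2 with $N=2$, so the restriction $N\ge2$ only asks for fourth moments.

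**Remark 2.** If $\psi$ is nondecreasing, $\hat\mu(p)$ denotes any global minimizer. Otherwise it denotes any root of the likelihood equation $M(p)\psi(Y-v)=0$ in

$$B(p)=\{v\in S(p):\|v-\mu\|\le3R_n(p)^{1/2}\}.$$

Any larger constant could replace 3. Härdle's argument likewise treats only a root in a ball of this order. Existence is part of Lemma 3.

The next condition is used only for $W_n$ with a nonlinear score. Its first part holds whenever the errors are symmetric and $\psi$ is odd.

**Condition 5.** (i) $E\psi''(e_1)=E\psi(e_1)\psi'(e_1)=0$. (ii) $\|\mu\|_\infty$ is bounded in $n$. (iii) $\max_{p\in P_n}\|b(p)\|_\infty\to0$.

Alternatively one can change the criterion. Set

$$C_n(p)=\|Y-\hat\mu(p)\|^2+2\kappa k(p),\qquad \kappa=E[e_1\psi(e_1)]/q .$$

This is Mallows' (1973) criterion with the covariance penalty (see Efron, 2004) of the linearized fit. For least squares it equals $W_n(p)+\|Y\|^2$.

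Throughout, $o_P$ and $O_P$ are uniform over the models. For example, $T(p)=o_P(R_n(p))$ means that $\max_{p\in P_n}|T(p)|/R_n(p)\to0$ in probability.

**Theorem 1.** *Assume Conditions 1–4, with $\hat\mu(p)$ as in Remark 2.*

*(a) Let $D_n(p)=\mu^\top(\hat\mu(p)-\tilde\mu(p))$. For a random variable $c_n$ not depending on $p$,*

$$W_n(p)=c_n+L_n(p)-2D_n(p)+o_P(R_n(p)).$$

*(b) If $\psi$ is linear, or if Condition 5 holds, every minimizer of $W_n$ is asymptotically optimal.*

*(c) If $E|e_1|^{2N}<\infty$, every minimizer of $C_n$ is asymptotically optimal.*

**Theorem 2.** *Let $\psi=2\Phi-1$, where $\Phi$ is the standard normal distribution function.*

*(a) There is a problem with standard normal errors, bounded means and two nested models in which Conditions 1–4 hold, but the ratio in (1) for the minimizer of $W_n$ tends to infinity in probability.*

*(b) Let $N\ge2$ and let the errors be Student $t_\nu$, with $1<\nu<2N-1$. There are designs and families $P_n$ such that, for every selector based on the data, some $\beta\in\ell_2$ satisfies Conditions 1–4 and makes the ratio in (1) tend to 3 in probability.*

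Thus the moment order $2N$ in Theorem 1(c) cannot be lowered below $2N-1$, whatever criterion is used.

**Remark 3.** The quantity $D_n(p)$ corresponds to the third term on the right of Härdle's formula (4). He bounds it by applying his formula (8), which concerns unit vectors, to the vector $\beta(p)$. After normalization this gives only $o_P(\|M(p)\mu\|R_n(p)^{1/2})$, which need not be $o_P(R_n(p))$.

Section 2 derives Theorem 1 from three lemmas. Section 3 contains the examples that prove Theorem 2; the first can be read on its own. Section 4 treats Ronchetti's criterion and estimated penalty constants. The lemmas are proved in Section 5.

## 2. Proof of Theorem 1

We drop $n$ and $p$ from the notation. Products of vectors are taken coordinatewise. The letter $K$ denotes constants independent of $n$ and $p$, and bounds are meant for all large $n$. We use $k\le R/\gamma$ freely.

A *noise vector* has coordinates $Z_i=g(e_i)$, where $g$ is a fixed function with $Eg(e_1)=0$ and $E|g(e_1)|^{2N}<\infty$. Examples are $\xi$ and the vector $V$ with $V_i=\psi'(e_i)/q-1$. A *weight vector* is a nonrandom $w=w_n(p)$ with $\|w\|_\infty\le K$. The lemmas assume Conditions 1–4.

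**Lemma 1.** *Let $Z,Z^*$ be noise vectors. Let the nonrandom vectors $a=a_n(p)$ and matrices $A=A_n(p)$ satisfy*

$$\|a\|^2\le KR,\qquad \sum_{i,j}A_{ij}^2\le KR,\qquad \sum_iA_{ii}^2\le K .$$

*Then $a^\top Z=o_P(R)$ and $Z^\top AZ^*=E(Z_1Z_1^*)\operatorname{tr}A+o_P(R)$.*

The lemma applies to $A=M$, since $\sum M_{ij}^2=k$ and $\sum M_{ii}^2\le hk$. It still applies when the rows and columns of $M$ are multiplied by weights.

**Lemma 2.** *For a noise vector $Z$ and a weight vector $w$,*

$$\sup\{\|M(wZx)\|:\ x\in S+\mathbb R\mu,\ \|x\|\le1\}=o_P(1).$$

For $v\in S$ and $d=\mu-v$, Taylor's formula gives $\psi(Y-v)/q=\xi+d+Vd+r$, with $|r_i|\le Kd_i^2$. Projecting on $S$, we obtain

$$q^{-1}M\psi(Y-v)=\tilde\mu-v+M(Vd+r).\tag{2}$$

**Lemma 3.** *With probability tending to one, $\hat\mu(p)$ exists for all $p\in P_n$. Moreover $\|\hat\mu-\tilde\mu\|=o_P(R^{1/2})$ and $L=R+o_P(R)$.*

To prove that a criterion $T$ is optimal, it suffices to show that $T=c_n+L+o_P(R)$ with $c_n$ free of $p$. Indeed, fix $\varepsilon\in(0,1)$ and let $\hat p$ minimize $T$. By Lemma 3, with probability tending to one,

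$$(1-\varepsilon)L(\hat p)\le T(\hat p)-c_n\le T(p)-c_n\le(1+\varepsilon)L(p)\qquad\text{for all }p\in P_n.$$

From now on let $\Delta=\hat\mu-\tilde\mu\in S$ and $d=\mu-\hat\mu=b-M\xi-\Delta$. For a noise vector $Z$ and weights $w$,

$$\sum_iw_iZ_id_i=(wb)^\top Z-(wZ)^\top M\xi-\Delta^\top M(wZ).$$

Lemma 1 evaluates the first two terms, and it also gives $\|M(wZ)\|^2=O_P(R)$. The last term is then $o_P(R)$ by Lemma 3. Hence

$$\sum_iw_iZ_id_i=-E(Z_1\xi_1)\sum_iw_iM_{ii}+o_P(R).\tag{3}$$

*Proof of (c).* Here $e$ is a noise vector and $E(e_1\xi_1)=\kappa$. By (3),

$$C_n=\|e\|^2+L+2(e^\top d+\kappa k)=\|e\|^2+L+o_P(R).$$

*Proof of (a).* We have $\mu^\top d=\|b\|^2-(\mu-b)^\top\xi-D$. Expanding $\|\hat\mu\|^2=\|\mu-d\|^2$ therefore gives

$$W=-\|\mu\|^2-2\mu^\top\xi+(2R-L)+2b^\top\xi-2D .$$

The first two terms do not depend on $p$. Lemma 3 gives $2R-L=L+o_P(R)$, and Lemma 1 gives $b^\top\xi=o_P(R)$.

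*Proof of (b).* We show that $D=o_P(R)$. By (2), $\Delta=M(Vd+r)$, which vanishes if $\psi$ is linear. Under Condition 5, $w=M\mu=\mu-b$ is a weight vector, and

$$D=\sum_iw_iV_id_i+\sum_iw_ir_i .$$

The first sum is $o_P(R)$ by (3), because $E(V_1\xi_1)=0$.

For the second sum we record two consequences of Condition 5(iii). Since $d=b+Md$ and the rows of $M$ have length at most $h^{1/2}$,

$$\|d\|_\infty\le\|b\|_\infty+(hL)^{1/2}=o_P(1).\tag{4}$$

Also $d-b\in S$ and $d+b\in S+\mathbb R\mu$, and both have length at most $2L^{1/2}$. So for any noise vector $Z$ and any weights $w$, Lemmas 1 and 2 give

$$\sum_iw_iZ_id_i^2=(wb^2)^\top Z+(d-b)^\top M\big(wZ(d+b)\big)=o_P(R).\tag{5}$$

Now define

$$\omega_t(x)=\sup_{0<|s|\le t}s^{-2}\big|\psi(x+s)-\psi(x)-s\psi'(x)-\tfrac12s^2\psi''(x)\big| .$$

These functions are bounded by $\sup|\psi''|$ and tend to zero pointwise as $t\downarrow0$. Hence $E\omega_t(e_1)\to0$. Fix $t>0$. By (4), with probability tending to one we have, for all $p$,

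$$q\Big|\sum_iw_ir_i\Big|\le\frac12\Big|\sum_iw_i\psi''(e_i)d_i^2\Big|+K\sum_i\omega_t(e_i)d_i^2 .$$

Apply (5) to the noise vectors $\psi''(e)$ and $\omega_t(e)-E\omega_t(e_1)$. The right side becomes $KR\,E\omega_t(e_1)+o_P(R)$, with $K$ independent of $t$. Letting $t\downarrow0$ completes the proof. ∎

## 3. Examples

In both examples $\psi=2\Phi-1$. This is the score of a symmetric, strictly log-concave density, and $\psi,\psi',\psi''$ are bounded. For symmetric errors, Conditions 1 and 4 therefore hold with every $N\ge2$.

**Example 1 (proof of Theorem 2(a)).** The criterion $W_n$ rewards long fitted vectors. A robust fit that largely ignores a small group of low observations can be longer than $\mu$ itself.

Let the errors be standard normal. Then

$$\lambda(t):=E\psi(e_1+t)=2\Phi(t/\sqrt2)-1,\qquad q=\lambda'(0)=\pi^{-1/2}.$$

Take a one-way layout with $J$ cells of $m=J^6$ observations each, so that $n=Jm$, and let $J\to\infty$. Intermediate sample sizes are covered by appending zero rows to $X$, which changes no loss, leverage bound or value of $W_n$.

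Fix $a,c\ne0$. The nonzero columns of $X$ are $c\mathbf 1$, then $a$ times the indicator of cell 1, then the indicators of cells $2,\dots,J-1$. With $\beta=(1,1,0,\dots)$, the mean is $c+a$ in cell 1 and $c$ elsewhere. Let $P_n$ consist of $p_0=(1)$ and $p_1=(1,\dots,J)$. Then

$$h(p_0)=\frac1n,\qquad R(p_0)=\gamma+a^2m\Big(1-\frac1J\Big),\qquad h(p_1)=\frac1m,\qquad R(p_1)=\gamma J .$$

So Conditions 2 and 3 hold.

In model $p_1$, the fit in each cell is the zero of the decreasing function $\theta\mapsto m^{-1}\sum_{i\in\text{cell}}\psi(Y_i-\theta)$. At the true cell mean $\pm J^{-2}$, this function has expectation $\lambda(\mp J^{-2})\sim\mp qJ^{-2}$ and variance at most $J^{-6}$. By Chebyshev's inequality, the fit errs by more than $J^{-2}$ with probability $O(J^{-2})$. Summing over the cells gives $\|\hat\mu(p_1)-\mu\|_\infty\le J^{-2}$ with probability tending to one. On that event,

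$$L(p_1)\le mJ^{-3},\qquad \|\hat\mu(p_1)\|^2=nc^2+m(2ca+a^2)+O(m/J).$$

In model $p_0$ the fit is a constant $\hat\theta$. For fixed $t$, the variable $m^{-1}\sum_{i\le n}\psi(Y_i-c-t/J)$ has variance at most $n/m^2\to0$. Its expectation is

$$\lambda(a-t/J)+(J-1)\lambda(-t/J)\to\lambda(a)-qt .$$

By monotonicity in $t$, $J(\hat\theta-c)\to\lambda(a)/q$ in probability. Therefore

$$\|\hat\mu(p_0)\|^2=n\hat\theta^2=nc^2+2cm\lambda(a)/q+o_P(m).$$

The penalties are $O(J)=o(m)$, so

$$\frac{W(p_0)-W(p_1)}{m}\to G:=a^2+2c\Big(a-\frac{\lambda(a)}q\Big)\quad\text{in probability.}\tag{6}$$

Choose $c=4$ and $a=-4$. Then $G=-16+8\sqrt\pi\,\lambda(4)<0$, since $\lambda(4)<1$ and $\sqrt\pi<2$. Thus $W_n$ selects $p_0$ with probability tending to one. But $L(p_0)\ge\|b(p_0)\|^2=16m(1-1/J)$. With probability tending to one, the ratio in (1) is at least $16J^2(J-1)$. ∎

**Remark 4.** None of the three parts of Condition 5 can be deleted. The example just given violates only (iii).

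For any $a<0$ we have $a<\lambda(a)/q$, so $G<0$ for a sufficiently large $c=c(a)$. Let $a\uparrow0$ slowly enough with $J$, by a diagonal argument. Since $\|b\|_\infty\le|a|$, this gives a counterexample violating only (ii).

Finally, the derivation of (6) applies equally to $\psi(u)=\Phi(u+1)-\Phi(1/\sqrt2)$, for which $\lambda(0)=0$ and $\lambda''(0)\ne0$. With $c=2q/\lambda''(0)$ we get $G=-a^2+o(a^2)$ as $a\to0$. The same diagonal argument gives a counterexample violating only (i).

**Example 2 (proof of Theorem 2(b)).** We use the usual change of measure bound for testing many hypotheses. Let $f$ be the $t_\nu$ density. Put $a=n^s$, where $1/(2N)<s<1/(\nu+1)$, and let $u_1,\dots,u_n$ be the coordinate vectors. The models are the lines spanned by $x_l=a(\mathbf 1+u_l)$, for $l<n$. Each has $h=4/(n+3)$.

Suppose that $\mu=x_j+au_n$ for some $j<n$. The vector $\mu-x_l=a(u_j-u_l+u_n)$ has a projection on $x_l$ of length $O(an^{-1/2})$. Hence, uniformly in the indices,

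$$R(j)\sim a^2,\qquad R(l)\sim3a^2\quad(l\ne j).$$

Conditions 2 and 3 hold because $na^{-2N}\to0$ and $a^2/n\to0$.

Let $\Pi_j$ be the law of $Y$ under this mean, and $\Pi_0$ its law under the mean $a(\mathbf 1+u_n)$. The two means differ in one coordinate, so

$$\frac{d\Pi_j}{d\Pi_0}\le\sup_y\frac{f(y-a)}{f(y)}\le Ka^{\nu+1}.$$

Given a selector $\hat p$, choose $j_n$ with $\Pi_0(\hat p=j_n)\le1/(n-1)$. Then $\Pi_{j_n}(\hat p=j_n)\le Ka^{\nu+1}/(n-1)\to0$. By Lemma 3, the ratio in (1) tends to 3 in probability under $\Pi_{j_n}$.

It remains to obtain these means from one $\beta$, with a design that does not depend on the selector. Reserve for each $n$ its own block of $n$ coordinates. At sample size $n$, let the columns in that block be $2^nx_1,\dots,2^nx_{n-1},2^nau_n$, and let all other columns vanish. Let $\beta$ equal $2^{-n}$ at places $j_n$ and $n$ of the block, and zero at its other places. Then $\beta\in\ell_2$ and $X\beta=x_{j_n}+au_n$. ∎

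## 4. Other methods and estimation of $\gamma$ and $\kappa$

Up to a constant factor, Ronchetti's (1985) criterion is

$$H_n(p)=\frac2q\sum_i\rho(Y_i-\hat\mu_i(p))+2\gamma k(p).$$

Its minimizer is asymptotically optimal under Conditions 1–4 and 5(iii). Symmetry, bounded means and higher moments of $e_1$ are not needed. To see this, expand $\rho$ at each $e_i$:

$$H_n=\frac2q\sum_i\rho(e_i)+L+2(\xi^\top d+\gamma k)+\sum_iV_id_i^2+O(\|d\|_\infty L).$$

The last three terms are $o_P(R)$, by (3), (5) and (4) respectively.

In $W_n$ and $C_n$, the constants $\gamma$ and $\kappa$ may be replaced by consistent estimates that do not depend on $p$. This changes the criterion by $o_P(1)k=o_P(R)$, so Theorem 1 remains valid.

Such estimates are easy to give when $\psi'$ is bounded. Let $\hat e$ be the residuals from any nonrandom model in $P_n$, and put

$$\hat\gamma=\frac{n\sum_i\psi^2(\hat e_i)}{\big(\sum_i\psi'(\hat e_i)\big)^2},\qquad \hat\kappa=\frac{\sum_i\hat e_i\psi(\hat e_i)}{\sum_i\psi'(\hat e_i)} .$$

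The first estimate is Härdle's. Since $h\ge1/n$, we have $n^{-1}\|\hat e-e\|^2\le hL\to0$ in probability. Both $\psi$ and $\psi'$ are Lipschitz. The Cauchy–Schwarz inequality and the law of large numbers then show that $\hat\gamma$ is consistent, and that $\hat\kappa$ is consistent if $Ee_1^2<\infty$.

## 5. Proofs

Write $|U|_s=(E|U|^s)^{1/s}$. We quote one inequality (Rio, 2009, Theorem 2.1): for $s\ge2$ and martingale differences $U_i\in L^s$,

$$\Big|\sum_iU_i\Big|_s^2\le(s-1)\sum_i|U_i|_s^2 .\tag{7}$$

The value of the constant plays no role.

*Proof of Lemma 1.* By (7), $|a^\top Z|_{2N}^2\le K\|a\|^2\le KR$. Using (7) twice, and the independence of $Z_i$ from the earlier errors,

$$\Big|\sum_iZ_i\sum_{j<i}A_{ij}Z_j^*\Big|_{2N}^2\le K\sum_i\Big|\sum_{j<i}A_{ij}Z_j^*\Big|_{2N}^2\le K\sum_{i,j}A_{ij}^2\le KR .$$

The terms with $j>i$ are treated in the same way, with $Z$ and $Z^*$ exchanged. On the diagonal, (7) with $s=N$ gives

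$$\Big|\sum_iA_{ii}\big(Z_iZ_i^*-EZ_1Z_1^*\big)\Big|_N^2\le K\sum_iA_{ii}^2\le K .$$

By Markov's inequality, each of these four sums exceeds $\varepsilon R$ in absolute value with probability at most $K_\varepsilon R^{-N}$. Sum over $p$ and apply Condition 2. ∎

*Proof of Lemma 2.* The projection on $S+\mathbb R\mu$ is $Q=M+uu^\top$, where $u=b/\|b\|$, or $u=0$ if $b=0$. Thus

$$\sum_{i,j}Q_{ij}^2=\operatorname{tr}Q\le k+1\le KR,\qquad \sum_iQ_{ii}^2\le2hk+2\le K .$$

The supremum in the lemma is at most the Frobenius norm $\delta$ of $M\operatorname{diag}(wZ)Q$. Since $M$ and $Q$ are projections,

$$R\delta^2=Z^\top AZ,\qquad A_{ij}=R\,w_iw_jM_{ij}Q_{ij}.$$

Now $|M_{ij}|\le h$, so $|A_{ij}|\le KhR\,|Q_{ij}|$. By Condition 3, $A$ satisfies the hypotheses of Lemma 1, and $\operatorname{tr}A=o(R)$ uniformly in $p$. Hence $R\delta^2=o_P(R)$. ∎

*Proof of Lemma 3.* By Lemma 1,

$$\|\tilde\mu-\mu\|^2=\|b\|^2+\xi^\top M\xi=R+o_P(R).\tag{8}$$

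Consider (2) for $v\in B$, so that $d=\mu-v\in S+\mathbb R\mu$ and $\|d\|\le3R^{1/2}$. The columns of $M$ have length at most $h^{1/2}$, so $\|Mr\|\le h^{1/2}\sum_i|r_i|\le Kh^{1/2}R$. Lemma 2 and Condition 3 now give

$$\eta:=\sup_{v\in B}\|M(Vd+r)\|=o_P(R^{1/2}).$$

By (2), every root of the likelihood equation in $B$ is within $\eta$ of $\tilde\mu$. Together with (8), this proves both estimates for all such roots.

Existence follows from the standard outward gradient argument (compare Portnoy, 1984, and Hjort and Pollard, 1993). With probability tending to one, $\|\tilde\mu-\mu\|\le2R^{1/2}$ and $\eta<R^{1/2}$ for all $p$. On this event the ball $B_0=\{v\in S:\|v-\tilde\mu\|\le R^{1/2}\}$ lies in $B$. The gradient of $\sum_i\rho(Y_i-v_i)$ on $S$ is $-M\psi(Y-v)$, and on the boundary of $B_0$ formula (2) gives

$$-(v-\tilde\mu)^\top M\psi(Y-v)\ge q\,(R-\eta R^{1/2})>0 .$$

So the minimum over $B_0$ is attained in the interior, at a root.

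If $\psi$ is nondecreasing, the objective is convex. It then increases strictly along every ray from $\tilde\mu$ after the ray leaves $B_0$. Its global minimizers therefore exist and are roots in $B_0$. ∎

## References

Burman, P. and Nolan, D. (1995). A general Akaike-type criterion for model selection in robust regression. *Biometrika* 82, 877–886.

Efron, B. (2004). The estimation of prediction error: covariance penalties and cross-validation. *J. Amer. Statist. Assoc.* 99, 619–632.

Härdle, W. (1987). An effective selection of regression variables when the error distribution is incorrectly specified. *Ann. Inst. Statist. Math.* 39, 533–548. Report version: Universität Frankfurt and University of North Carolina.

Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Preprint, arXiv:1107.3806.

Huber, P. J. (1981). *Robust Statistics.* Wiley, New York.

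Kuchibhotla, A. K. (2018). Deterministic inequalities for smooth M-estimators. arXiv:1809.05172.

Li, K.-C. (1987). Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set. *Ann. Statist.* 15, 958–975.

Mallows, C. L. (1973). Some comments on $C_p$. *Technometrics* 15, 661–675.

Portnoy, S. (1984). Asymptotic behavior of M-estimators of $p$ regression parameters when $p^2/n$ is large. I. Consistency. *Ann. Statist.* 12, 1298–1309.

Rio, E. (2009). Moment inequalities for sums of dependent random variables under projective conditions. *J. Theoret. Probab.* 22, 146–163.

Ronchetti, E. (1985). Robust model selection in regression. *Statist. Probab. Lett.* 3, 21–23.

Shibata, R. (1981). An optimal selection of regression variables. *Biometrika* 68, 45–54.

Whittle, P. (1960). Bounds for the moments of linear and quadratic forms in independent variables. *Theory Probab. Appl.* 5, 302–305.
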